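# Toss Alone, Meet by Chance: What Shared Random Features Are Worth in Non-interactive Locally Private Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections and random Fourier features are standard tools for regression under non-interactive local differential privacy (LDP). They require all users to apply the same random map. We determine what this agreement is worth. Suppose that the data lie in the unit ball of $\mathbb R^d$, that the users share $s$ random bits, and that $D=d/2^s$ is large. Linear regression to excess risk $\alpha$ then takes $D^{1-\Theta(\alpha^{1/3})}/\epsilon^2$ users. Predicting within $\alpha$ of Gaussian kernel ridge regression takes $D^{1-(1+o(1))\ln\ln(1/\alpha)/\ln(1/\alpha)}/\epsilon^2$ users. Both statements hold up to factors independent of $d$, $s$ and $\epsilon$. Every exponent $1/2,2/3,3/4,\dots$ occurs exactly for a suitable regularization and accuracy. The lower bounds apply to arbitrary mechanisms with messages of any length.

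## 1 Introduction

In non-interactive LDP, each user sends one randomized message and the server learns from these messages alone. Zheng, Mou and Wang [1] gave mechanisms for sparse linear regression and kernel ridge regression in this model. Both start by drawing a random projection, or a set of random Fourier frequencies, which is handed to every user. Their kernel mechanism has prediction error $\tilde O((d/n\epsilon^2)^{1/8})$, uniformly over the domain.

If each prediction only has to be accurate separately, the dependence on $d$ can be removed. A fresh random map preserves any given inner product with a number of features independent of $d$. But the map must be common to all users and independent of the data distribution. A map fixed in advance fails on some distributions, and features computed with unrelated maps cannot be compared.

This raises the question studied here. *What can be learned when the users cannot agree on their random features, or can agree on only a few random bits?*

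The answer is a birthday law. With $s$ shared bits, about $(d/2^s)^{1-1/k}/\epsilon^2$ users are enough for groups of $k$ of them to choose the same features by chance. The server can then compute statistics of degree $k$ in the data distribution. We prove that, for regression, no mechanism does substantially better.

**Our Contributions:** Write $D=\max\{1,d/2^s\}$.

**(1) Kernel Ridge Regression:** Let $C$ be the regularization parameter of [1]. Throughout the range $D^{(k-1)/k}\ll n\epsilon^2\ll D^{k/(k+1)}$, the optimal prediction error lies between
$$\frac{e^{-C}}3\Big(\frac{C}{16(k+1)}\Big)^{k+1}\qquad\text{and}\qquad\frac{C^{k+1}}{k!}+o(1).$$
Any fixed accuracy is therefore reached with $o(d)$ users, even without shared randomness. At small fixed accuracy, a number of users independent of $d$ suffices exactly when $s\ge\log_2d-O(1)$.

**(2) Linear Regression:** The server must compete with the unit ball and may output a weight vector of any norm. For $n\epsilon^2=D^\gamma$ with $0<\gamma<1$ and $D\to\infty$, the optimal excess risk is $\Theta((1-\gamma)^3)$. The lower bound uses noiseless labels.

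**(3) A Lower Bound Beyond the Square Root:** Both results rest on a lower bound for following one of two paths through the users' records. No fixed prior can prove such a bound, because against a fixed prior the best value of the shared randomness can be hard-wired. We build the prior from the mechanism, so that the two paths become independent given a Gaussian observation. Either path can then be resampled.

**Other Related Work:** Non-interactive least squares is known to be possible with $\tilde O(d/(\alpha^2\epsilon^2))$ users [3, 4]. Estimating an entire mean vector requires a number of users linear in $d$ [5]. The lower bounds of [6] concern the absence of interaction and allow shared randomness.

Shared randomness is known to help in locally private identity testing. It reduces the sample complexity from $q^{3/2}$ to $q$ on a domain of size $q$ [7], and the trade-off with the seed length is known [8]. In simultaneous communication, equality of $d$-bit strings costs $\Theta(\sqrt d)$ bits with private coins [10, 11, 12]. Gavinsky, Kempe and de Wolf [13] study a relation in which players must report on a common coordinate. Montealegre, Rapaport and Valenzuela [14] study its $k$-party version, whose natural private-coin protocol costs about $d^{1-1/k}$. Regression is different in that it depends only on pairwise inner products. If finitely many identified players hold one vector each, pairwise comparisons at cost about $\sqrt d$ suffice. Our larger exponents arise because the server does not know which users hold the same record.

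Our upper bounds combine known ideas: random features [2], Newman's reduction of shared randomness [9], and polynomial approximation from estimated moments. For the last of these, the closest work is by Kong and Valiant [15]. They obtain exponents $1-1/k$, with lower bounds, for non-private estimation of the unexplained variance. Our lower bounds use the channel comparison of Makur and Polyanskiy [16], in the manner of information percolation [17]. The prior is inspired by the Hubbard–Stratonovich transform and by dependent random choice [18].

## 2 Preliminaries

**Some notations:** $[p]=\{1,\dots,p\}$, and $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. The $n$ users hold independent records $z_i=(x_i,y_i)$ from an unknown distribution $P$ on $\mathbb B\times[-1,1]$. We write $\operatorname{avg}$ for a uniform average, $\mathrm{TV}$ for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information in nats. Throughout, $0<\epsilon\le1$. Proofs are in the appendix.

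### 2.1 Local Differential Privacy with a Short Seed

A randomizer $R$ is $(\epsilon,\delta)$-LDP if $\Pr[R(z)\in E]\le e^\epsilon\Pr[R(z')\in E]+\delta$ for all records $z,z'$ and events $E$.

**Definition 1.** Let $S=2^s$. In an *$s$-bit $(\epsilon,\delta)$-protocol*, a seed $\rho$ is drawn uniformly from $[S]$, independently of the data. User $i$ sends $R_{i,\rho}(z_i)$, where $R_{i,\rho}$ is an $(\epsilon,\delta)$-LDP randomizer run with her own coins. The server sees $\rho$ and all messages.

Users may run different randomizers, and these may contain arbitrary fixed tables. The case $s=0$ is the private-coin model.

### 2.2 Two Regression Problems

Let $K$ be the Gaussian kernel $e^{-\|x-x'\|^2/2}$ or the linear kernel $\langle x,x'\rangle$, with feature map $\Phi$. Put $\Sigma=\mathbb E\,\Phi(x)\otimes\Phi(x)$ and $\mu=\mathbb E\,y\Phi(x)$. Then $\operatorname{tr}\Sigma\le1$ and $\|\mu\|\le1$.

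**Kernel ridge regression.** The population version of the objective in [1] is $\frac C2\mathbb E(f(x)-y)^2+\frac12\|f\|^2$. Its minimizer is $f^*=C(I+C\Sigma)^{-1}\mu$. The server outputs any function $\hat f$. Its *prediction error* is
$$\sup_P\ \sup_{x\in\mathbb B}\ \mathbb E|\hat f(x)-f^*(x)|.$$
Unlike in [1], the query point is fixed before the protocol's coins are tossed.

**Linear regression.** Let $L(w)=\mathbb E(\langle w,x\rangle-y)^2$. The server outputs any $\hat w\in\mathbb R^d$. Its *excess risk* is $\sup_P\big(\mathbb EL(\hat w)-\min_{\|w\|\le1}L(w)\big)$.

## 3 Regression via Colliding Random Features

We first estimate moments of low degree, and then approximate both regression solutions using these moments.

### 3.1 Estimating Moments

For $1\le j\le k$, the moments of degree $j$ are the following expectations over independent records:
$$\begin{aligned}
T_j&=\operatorname{tr}\Sigma^j=\mathbb E\,K(x_1,x_2)\cdots K(x_j,x_1),\\
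U_j&=\langle\mu,\Sigma^{j-2}\mu\rangle=\mathbb E\,y_1K(x_1,x_2)\cdots K(x_{j-1},x_j)y_j\qquad(j\ge2),\\
V_j(x)&=\langle\Phi(x),\Sigma^{j-1}\mu\rangle=\mathbb E\,K(x,x_1)\cdots K(x_{j-1},x_j)y_j .
\end{aligned}$$

Let $\omega=(g,\beta)$, with $g\sim\mathcal N(0,I_d)$ and $\beta$ uniform on $[0,2\pi]$. Set $\xi_\omega(x)=\sqrt2\cos(\langle g,x\rangle+\beta)$ for the Gaussian kernel and $\xi_\omega(x)=\langle g,x\rangle$ for the linear kernel. In both cases $\mathbb E\,\xi_\omega(x)\xi_\omega(x')=K(x,x')$.

Fix one moment. Replace each kernel factor by a product of two features, using an independent $\omega$ for each factor, and call the tuple of these $\Omega$. Clip the features of records to $[-B,B]$, where $B\ge2$, but leave the feature of the query point unclipped. Grouping the factors by record gives
$$\theta(x)=\mathbb E_\Omega\Big[p_\Omega(x)\prod_{l=1}^j\mathbb E_Ph_{\Omega,l}\Big].$$
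Here $h_{\Omega,l}$ is the product of the two factors (features or a label) involving record $l$, so $|h_{\Omega,l}|\le B^2$. The factor $p_\Omega(x)$ is the query feature for $V_j$ and equals $1$ otherwise. As $B\to\infty$, $\theta$ tends to the moment uniformly in $d$, $P$ and $x$.

The first lemma replaces $\Omega$ by a fixed table with one row for each seed.

**Lemma 1.** For all $k,B$ and $\tau>0$ there is $A_1$ with the following property. With $J=\lceil A_1D\rceil$, each moment has a table $(\Omega_{\rho,t})_{\rho\in[S],t\in[J]}$ such that, for all $P$ and $x\in\mathbb B$,
$$\operatorname{avg}_\rho\big(\theta_\rho(x)-\theta(x)\big)^2\le\tau^2,\qquad\operatorname{avg}_{\rho,t}\,p_{\Omega_{\rho,t}}(x)^2\le2,$$
where $\theta_\rho(x)=\operatorname{avg}_t\,p_{\Omega_{\rho,t}}(x)\prod_l\mathbb E_Ph_{\Omega_{\rho,t},l}$.

The seed selects the row, and each user selects a column on her own.

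> **Algorithm 1: Collision Mechanism**
>
> For each moment, of degree $j$ say, reserve $j$ new groups of $n'=\lfloor n/(3k^2)\rfloor$ users. Put $b=B^2/\tanh(\epsilon/2)$.
>
> 1. A user in group $l$ with record $z$ draws $t\in[J]$ uniformly.
> 2. She sends $t$ and a random sign with mean $h_{\Omega_{\rho,t},l}(z)/b$.
> 3. The server lets $X_{t,l}$ be $Jb/n'$ times the sum of the signs sent from group $l$ with index $t$.
> 4. It outputs $\hat\theta(x)=\operatorname{avg}_t\,p_{\Omega_{\rho,t}}(x)\prod_{l=1}^jX_{t,l}$.

A column contributes only if it was chosen in all $j$ groups.

**Lemma 2.** Algorithm 1 is an $s$-bit $(\epsilon,0)$-protocol. For all $k\ge1$ and $\tau>0$ there is $A=A(k,\tau)$ such that, if $n\epsilon^2\ge AD^{1-1/k}$, it estimates each moment of degree at most $k$ with mean square error at most $\tau^2$. This holds for every $P$ and $x\in\mathbb B$. For the linear kernel, the estimate of $V_j(x)$ is linear in $x$.

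### 3.2 Kernel Ridge Regression

The Neumann series for $(I+C\Sigma)^{-1}$ may diverge, so we truncate Fredholm's quotient instead. Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $\Sigma$. By Newton's identities it is a polynomial in $T_1,\dots,T_j$. Define
$$\Delta=\sum_{j=0}^kC^je_j,\qquad f_k(x)=\frac1\Delta\sum_{j=0}^{k-1}C^{j+1}\sum_{i=0}^j(-1)^ie_{j-i}V_{i+1}(x).$$

**Lemma 3.** For every $x\in\mathbb B$, $|f_k(x)-f^*(x)|\le C^{k+1}/k!$.

**Theorem 1.** For all $k\ge1$ and $C,\tau>0$ there is $A=A(k,C,\tau)$ such that, if $n\epsilon^2\ge AD^{1-1/k}$, some $s$-bit $(\epsilon,0)$-protocol has prediction error at most $C^{k+1}/k!+\tau$.

### 3.3 Linear Regression

Chebyshev polynomials of degree $r$ give the classical error $O(r^{-2})$ for a quadratic objective [19]. Since $\operatorname{tr}\Sigma\le1$, fewer than $r$ eigenvalues exceed $1/r$. Removing them gains another factor of $r$.

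**Lemma 4.** For each integer $r\ge1$ there is $A_2(r)$ such that, for every $P$, some $v=\sum_{i=0}^{4r-1}c_i\Sigma^i\mu$ with $|c_i|\le A_2(r)$ satisfies $L(v)\le\min_{\|w\|\le1}L(w)+r^{-3}$.

**Theorem 2.** For all integers $r\ge1$ and all $\tau>0$ there is $A=A(r,\tau)$ such that, if $n\epsilon^2\ge AD^{1-1/(8r+1)}$, some $s$-bit $(\epsilon,0)$-protocol has excess risk at most $r^{-3}+\tau$.

## 4 Lower Bounds for Arbitrary Mechanisms

A regression solution can depend on a label that reaches the query point only through a chain of correlated records. The following problem isolates this difficulty.

**Definition 2 (Two-Path Problem).** Let $k\ge1$ and $m=k+1$. Fix records $z_j(u,v)$ for $j\in[k]$ and $u,v\in[q]$, and records $z_+(v),z_-(v)$ for $v\in[q]$. For paths $a=(a_0,\dots,a_k)$ and $b=(b_0,\dots,b_k)$ in $[q]^m$, let $P_{a,b}$ be uniform on the list of $2m$ records
$$z_j(a_{j-1},a_j),\quad z_j(b_{j-1},b_j)\quad(j\in[k]),\qquad z_+(a_k),\quad z_-(b_k).$$
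Let $\sigma$ be an independent uniform sign. After the protocol runs on $P_{a,b}$, the server is given $\Gamma=(a_0,b_0)$ if $\sigma=+1$, and $\Gamma=(b_0,a_0)$ otherwise. It must guess $\sigma$. The paths are *disjoint* if $a_j\ne b_j$ for all $j$.

We first replace the messages by one Gaussian observation.

**Lemma 5.** Let $R_1,\dots,R_n$ be $(\epsilon,\delta)$-LDP randomizers on a finite set of records. There are randomizers $\tilde R_i$ and a map $\Psi$ into a Euclidean space such that, for every record $z$,
$$\mathrm{TV}(R_i(z),\tilde R_i(z))\le2\delta,\qquad\|\Psi(z)\|^2\le400n\epsilon^2,$$
and the following holds. Let $(\sigma,\Gamma,P)$ be any finitely valued random triple, where $P$ is a distribution on the records. Let $M$ be the messages of the $\tilde R_i$ on independent samples from $P$. Then, for an independent standard Gaussian vector $G$,
$$I(\sigma;\Gamma,M)\le I(\sigma;\Gamma,\mathbb E_P\Psi+G).$$

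The next theorem is the core of the paper. Its proof embeds the two paths in two labelings of a large tree. The root carries only $\ln q$ nats, so it is nearly independent of the noise at most leaves. At such a leaf, we can exchange the two root labels by resampling while barely changing the law of the observations.

**Theorem 3.** Let $H=(\ln q)/S\ge1$. Suppose $n\epsilon^2\le10^{-8}mH^{k/(k+1)}$ and $\delta\le1/(100n)$. For every $s$-bit $(\epsilon,\delta)$-protocol there is a law of $(a,b)$, independent of the seed, such that:

1. the paths are disjoint with probability at least $1-m/\sqrt q$;
2. every guess of $\sigma$ is correct with probability at most $0.55$.

### 4.1 Consequences for Regression

The next two theorems assume
$$k\ge1,\qquad D\ge100(k+1)^2,\qquad\delta\le\frac1{100n},\qquad n\epsilon^2\le10^{-9}D^{k/(k+1)}.\tag{1}$$

**Theorem 4.** Under (1), for either kernel and every $C>0$, every $s$-bit $(\epsilon,\delta)$-protocol has prediction error at least
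$$\frac{e^{-C}}3\Big(\frac C{16(k+1)}\Big)^{k+1}.$$

**Theorem 5.** Under (1), every $s$-bit $(\epsilon,\delta)$-protocol for linear regression has excess risk at least $1/(20(k+1)^3)$.

Allowing nonlinear predictors does not remove the need for shared randomness.

**Theorem 6.** Suppose $D\ge10^5$, $\delta\le1/(100n)$ and $n\epsilon^2\le10^{-9}\sqrt D$. For every $s$-bit $(\epsilon,\delta)$-protocol that outputs an arbitrary function $\hat f$, there is $P$ with
$$\mathbb E(\hat f(x)-y)^2-\min_{\|w\|\le1}L(w)\ge0.03,$$
where $(x,y)$ is a fresh record.

The upper and lower bounds combine as follows.

**Corollary 1.** Fix the accuracy $\alpha$, and let $n^*$ be the least number of users with which an $s$-bit $(\epsilon,0)$-protocol attains it. Let $\gamma(\alpha)$ be any limit point of $\ln(n^*\epsilon^2)/\ln D$ as $D\to\infty$.

1. For linear regression, $1-\gamma(\alpha)=\Theta(\alpha^{1/3})$ as $\alpha\to0$.
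2. For kernel ridge regression with fixed $C$, $1-\gamma(\alpha)=(1+o(1))\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}$ as $\alpha\to0$.
3. For each $k\ge1$ and all sufficiently small $C$, there is an interval of $\alpha$ on which kernel ridge regression has $n^*=\Theta(D^{k/(k+1)}/\epsilon^2)$ as $D\to\infty$.

## 5 Conclusions

Agreeing on random features saves a factor that approaches $d$ as the required accuracy becomes finer. Each shared bit halves the effective dimension, and $\lceil\log_2d\rceil$ bits remove it.

Two questions remain open. We have not optimized the factors $A$, which do not depend on the dimension. And for the excess risk of nonlinear predictors, our bounds only place $n^*\epsilon^2$ between $\sqrt D$ and $D^{1-\Omega(\alpha^{1/3})}$, up to such factors.

## References

[1] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. ICML 2017.

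[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[3] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P 2017.

[4] D. Wang, M. Gaboardi, A. Smith, J. Xu. Empirical risk minimization in the non-interactive local model of differential privacy. JMLR, 2020.

[5] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

[6] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.

[7] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: Local privacy constraints. IEEE JSAIT, 2021.

[8] J. Acharya, C. Canonne, Y. Han, Z. Sun, H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. COLT 2020.

[9] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.

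[10] A. Ambainis. Communication complexity in a 3-computer model. Algorithmica, 1996.

[11] I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC 1996.

[12] L. Babai, P. Kimmel. Randomized simultaneous messages. CCC 1997.

[13] D. Gavinsky, J. Kempe, R. de Wolf. Quantum communication cannot simulate a public coin. arXiv:quant-ph/0411051.

[14] P. Montealegre, I. Rapaport, J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289.

[15] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018.

[16] A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory, 2018.

[17] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., 2020.

[18] J. Fox, B. Sudakov. Dependent random choice. Random Struct. Algorithms, 2011.

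[19] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] T. Austin. Measure concentration and the weak Pinsker property. Publ. Math. IHÉS, 2018.

## A Appendix

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 1.** Draw the table entries independently. Let $\tilde p_\Omega$ be $p_\Omega$ clipped to $[-B',B']$. Constants in this proof may depend on $k,B,B'$. Consider the three processes
$$p_\Omega(x)^2,\qquad(p_\Omega(x)-\tilde p_\Omega(x))^2,\qquad\tilde p_\Omega(x)\prod_lh_{\Omega,l}(z_l),$$
indexed by $\zeta=(x,z_1,\dots,z_j)$. Each is a product of Lipschitz functions of labels and Gaussian inner products, with at most two unbounded factors. Hence each, written $Y_\Omega(\zeta)$, satisfies
$$\|Y_\Omega(\zeta)\|_{\psi_1}=O(1),\qquad\|Y_\Omega(\zeta)-Y_\Omega(\zeta')\|_{\psi_1}=O(\|\zeta-\zeta'\|).$$
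Put $\eta=(d+S)/(SJ)\le2/A_1$. We claim that
$$\mathbb E\sup_\zeta\operatorname{avg}_\rho\big|\operatorname{avg}_tY_{\Omega_{\rho,t}}(\zeta)-\mathbb EY_\Omega(\zeta)\big|=O(\sqrt\eta+\eta).\tag{2}$$

Write the absolute values as a maximum over $2^S$ sign patterns, and chain over $2^{-i}$-nets of the index set. At level $i\ge1$ there are $2^Se^{O(di)}$ choices of a sign pattern and a link. Each gives an average of $SJ$ independent centered variables with $\psi_1$-norm $O(2^{-i})$. By Bernstein's inequality [20, Theorem 2.8.1], their expected maximum is $O(2^{-i}(\sqrt{i\eta}+i\eta))$. The initial point is handled in the same way. Summing over $i$ proves (2).

Thus, for any $\eta'\in(0,1)$ and large $A_1$, some table makes all three suprema at most $\eta'$. Since $\mathbb Ep_\Omega(x)^2\le1$, the first process gives the second assertion of the lemma.

Now split $\theta_\rho-\theta$ according to $p=\tilde p+(p-\tilde p)$. The first part is bounded by $2B'B^{2k}$. Integrating the third process over $z_l\sim P$ shows that its absolute value has average at most $\eta'$. Its mean square is therefore at most $2B'B^{2k}\eta'$. By Cauchy–Schwarz, the second part has mean square at most
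$$2B^{4k}\big(2\mathbb E(p_\Omega(x)-\tilde p_\Omega(x))^2+\eta'\big).$$
Choose $B'$ large and then $\eta'$ small. ∎

**Proof of Lemma 2.** The index $t$ is independent of the record. Each sign has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$, and the ratio of these is $e^\epsilon$. This proves privacy.

Fix $\rho$, and abbreviate $h_{t,l}=\mathbb E_Ph_{\Omega_{\rho,t},l}$ and $p_t=p_{\Omega_{\rho,t}}(x)$. The groups are independent, $\mathbb EX_{t,l}=h_{t,l}$, and
$$\mathbb EX_{t,l}X_{t',l}=(1-1/n')h_{t,l}h_{t',l}+v\,\mathbf 1\{t=t'\},\qquad v=Jb^2/n'.$$
So $\mathbb E\hat\theta=\theta_\rho$. In the expansion of $\mathbb E\hat\theta^2$, the terms without $v$ sum to $(1-1/n')^j\theta_\rho^2$. All other terms have $t=t'$. Hence
$$\operatorname{Var}\hat\theta\le(2B^4)^k\,\frac{v+v^k}J\,\operatorname{avg}_tp_t^2.$$
Choose $B$ so that the clipping bias is at most $\tau/3$, and apply Lemma 1 with $\tau/3$. The variance, averaged over $\rho$, is then
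$$O_{k,\tau}\Big(\frac1{n\epsilon^2}+\frac{D^{k-1}}{(n\epsilon^2)^k}\Big),$$
which is at most $\tau^2/9$ for large $A$. The triangle inequality in $L^2$ gives the error bound. For the linear kernel, the estimate of $V_j(x)$ is linear because each $p_t$ is. ∎

**Proof of Lemma 3.** Fix an eigenvector of $\Sigma$ with eigenvalue $\lambda$. Let $E_j$ be the elementary symmetric functions of the remaining eigenvalues. Since $\operatorname{tr}\Sigma\le1$, we have $0\le E_j\le1/j!$. Also $e_j=E_j+\lambda E_{j-1}$, so $E_j=\sum_{i\le j}(-\lambda)^ie_{j-i}$.

With $E=\sum_{j<k}C^jE_j$, this gives $\Delta=(1+C\lambda)E+C^kE_k$. We have $f^*-f_k=g(\Sigma)\mu$ for a function $g$ satisfying
$$g(\lambda)=\frac C{1+C\lambda}-\frac{CE}\Delta=\frac{C^{k+1}E_k}{(1+C\lambda)\Delta}\in\Big[0,\frac{C^{k+1}}{k!}\Big],$$
because $\Delta\ge1$. Finally, $\|\mu\|\le1$ and $\|\Phi(x)\|\le1$. ∎

**Proof of Theorem 1.** Clip the estimates of Lemma 2 to $[-1,1]$ and substitute them in $f_k(x)$, replacing the denominator by its maximum with $1$. This map is Lipschitz with a constant depending only on $k$ and $C$. At the true moments it equals $f_k(x)$. Apply Lemma 3, and Lemma 2 with a sufficiently small error. ∎

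**Proof of Lemma 4.** Let $w^*$ minimize $L$ on $\mathbb B$. The optimality condition is $\mu=(\Sigma+\lambda I)w^*$ with $\lambda\ge0$. If $\lambda>0$ then $\|w^*\|=1$, so $\lambda\le\langle\mu,w^*\rangle\le1$.

We first find a polynomial $Q_0$ of degree $r$ with $Q_0(0)=1$ such that
$$|Q_0(t)|\le1,\qquad tQ_0(t)^2\le\frac1{2r^3}\qquad\text{on }[\lambda,\lambda+1/r].$$

- If $\lambda\le1/r$, take $Q_0(t)=\frac{\sin((2r+1)\vartheta)}{(2r+1)\sin\vartheta}$, where $\sin^2\vartheta=rt/2$. Then $tQ_0(t)^2\le2/(r(2r+1)^2)$.
- If $\lambda>1/r$, take $Q_0(t)=(1-t/(\lambda+1/r))^r$. Then $tQ_0(t)^2\le(1+\lambda r)^{1-2r}/r\le2^{1-2r}/r$.

Let $\lambda_i$ be the eigenvalues of $\Sigma$, and set
$$Q(t)=Q_0(t)^2\prod_{\lambda_i>1/r}\Big(1-\frac t{\lambda+\lambda_i}\Big)^2.$$
Then $\deg Q\le4r$ and $Q(0)=1$. On the spectrum of $\Sigma+\lambda I$ we have $0\le Q\le1$ and $tQ(t)\le1/(2r^3)$.

Put $v=w^*-Q(\Sigma+\lambda I)w^*$. This equals the polynomial $(1-Q(t))/t$, evaluated at $\Sigma+\lambda I$ and applied to $\mu$. Its coefficients in powers of $\Sigma$ are bounded in terms of $r$, since $\lambda\le1$ and the denominators $\lambda+1/r$ and $\lambda+\lambda_i$ above are at least $1/r$. In an eigenbasis,
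$$L(v)-L(w^*)=\sum_i(w_i^*)^2\big[\lambda_iQ(\lambda+\lambda_i)^2+2\lambda Q(\lambda+\lambda_i)\big]\le r^{-3}.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 2 to the linear kernel, with $k=8r+1$ and error $\tau'\le1$. For $v(c)=\sum_{i<4r}c_i\Sigma^i\mu$,
$$L(v(c))-\mathbb Ey^2=\sum_{i,j}c_ic_jU_{i+j+3}-2\sum_ic_iU_{i+2}.$$
All indices on the right are at most $k$. Let $\hat c$ minimize the estimated right side over the box of Lemma 4. Then $\mathbb EL(v(\hat c))\le L(w^*)+r^{-3}+O_r(\tau')$.

Define $\hat w$ by $\langle\hat w,x\rangle=\sum_i\hat c_i\hat V_{i+1}(x)$. For a fresh $x\sim P$, Lemma 2 gives $\mathbb E\langle\hat w-v(\hat c),x\rangle^2=O_r(\tau'^2)$. Since $L(v(\hat c))=O_r(1)$, Cauchy–Schwarz gives $\mathbb EL(\hat w)\le\mathbb EL(v(\hat c))+O_r(\tau')$. Take $\tau'$ small. ∎

### A.2 Omitted Proofs in Section 4

We use the following result [16, Theorem 1]. Let two channels from the same input $\Theta$ have outputs $M$ and $M'$. Suppose that, for every pair of input laws, the $\chi^2$-divergence between the resulting laws of $M$ is at most that between the resulting laws of $M'$. Then the same comparison holds for KL divergence. Consequently $I(\sigma;M)\le I(\sigma;M')$ whenever $\sigma\to\Theta\to(M,M')$ is a Markov chain.

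**Proof of Lemma 5.** Let $\nu_i$ be the law of $R_i(z_0)$ for a fixed record $z_0$. Discard the part of $R_i(z)$ singular to $\nu_i$, and clip the remaining density to $[e^{-\epsilon},e^\epsilon]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$. Normalizing gives $\tilde R_i(z)$. It is within $2\delta$ of $R_i(z)$ and has density $r_{i,z}\in[e^{-2\epsilon},e^{2\epsilon}]$.

Put $\Psi_i(z)=e^\epsilon(r_{i,z}-1)\in L^2(\nu_i)$. Its norm is at most $e^\epsilon(e^{2\epsilon}-1)\le20\epsilon$. Let $G_i$ be a standard Gaussian in the finite-dimensional span of these vectors, and set $M_i'=\mathbb E_P\Psi_i+G_i$.

Take $f\in L^2(\nu_i)$ with $\int f\,d\nu_i=0$. Given $P$, the statistics $f(M_i)$ and $e^{-\epsilon}\langle f,M_i'\rangle$ have the same mean. The second has variance at most $e^{-2\epsilon}\|f\|^2$. The first has variance at least $e^{-2\epsilon}\|f\|^2$, because the density of $M_i$ is at least $e^{-2\epsilon}$. Under any law of $P$, the second statistic therefore has the same mean as the first and no larger variance. The formula
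$$\chi^2(\pi\|\pi')=\sup_f\frac{(\mathbb E_\pi f-\mathbb E_{\pi'}f)^2}{\operatorname{Var}_{\pi'}f}$$
shows that the quoted result applies to the channels $P\mapsto M_i$ and $P\mapsto M_i'$.

Apply it conditionally on $(\Gamma,M_1',\dots,M_{i-1}',M_{i+1},\dots,M_n)$. Replacing $M_i$ by $M_i'$ cannot decrease the information about $\sigma$. Do this for each $i$ in turn, and let $\Psi=(\Psi_1,\dots,\Psi_n)$. ∎

**Proof of Theorem 3.**

*Step 1: Gaussian observations.* Apply Lemma 5 for each seed $\rho$, obtaining $\Psi_\rho$. Passing to the modified randomizers changes any probability by at most $2n\delta\le0.02$. Put $N=400n\epsilon^2/m$ and
$$\psi_{\rho,j}(u,v)=\frac{\Psi_\rho(z_j(u,v))}{\sqrt m},\qquad\phi_\rho(v)=\frac{\big(\Psi_\rho(z_+(v)),\Psi_\rho(z_-(v))\big)}{\sqrt m}.$$
Their squared norms are at most $N$ and $2N$. Suppose we observe the $k+2$ vectors
$$\psi_{\rho,j}(a_{j-1},a_j)+\psi_{\rho,j}(b_{j-1},b_j)\quad(j\in[k]),\qquad\phi_\rho(a_k),\qquad\phi_\rho(b_k),\tag{3}$$
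each with independent standard Gaussian noise. Add the first $k$ observations, the first half of the next, and the second half of the last. Dividing by $2\sqrt m$ gives $\mathbb E_{P_{a,b}}\Psi_\rho$ with noise variance $(m+1)/(4m)\le1$. Thus (3) can simulate the observation in Lemma 5.

*Step 2: The prior.* Let $\Lambda=\lfloor H/(16N)\rfloor$. The hypothesis gives $\Lambda\ge10^4H^{1/(k+1)}$, so $\Lambda^{k+1}\ge10^8H$.

Take the complete $\Lambda$-ary tree of depth $k$, with root $o$. For a labeling $\mathbf a$ of its vertices by $[q]$, let $F(\mathbf a)$ be the concatenation of the following blocks:

- an *edge block* $\psi_{\rho,j}(\mathbf a_u,\mathbf a_v)$, for each seed $\rho$ and each edge $(u,v)$ from depth $j-1$ to depth $j$;
- a *leaf block* $\phi_\rho(\mathbf a_v)$, for each triple $i=(\rho,v,l)$ with $v$ a leaf and $l\in[\Lambda]$.

There are $S\Lambda^{k+1}$ leaf blocks. Draw two labelings with probability
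$$\Pr(\mathbf a,\mathbf b)\ \propto\ \exp\big(\tfrac12\|F(\mathbf a)+F(\mathbf b)\|^2\big).\tag{4}$$
Choose a uniform leaf $v$ independently. Let $a$ and $b$ be the labels along the path from $o$ to $v$.

Each block contributes a number in $[0,4N]$ to the exponent in (4), and each vertex occurs in at most $S(\Lambda+1)$ blocks. Changing one label therefore changes the exponent by at most $8NS\Lambda\le\frac12\ln q$. Given all other labels, $\mathbf b_u=\mathbf a_u$ thus has probability at most $1/\sqrt q$. A union bound proves the first assertion.

*Step 3: Independence after observation.* Let $W=F(\mathbf a)+F(\mathbf b)+G$, with $G$ an independent standard Gaussian. The joint density of $(\mathbf a,\mathbf b,W)$ is proportional to
$$e^{-\|W\|^2/2}\,e^{\langle W,F(\mathbf a)\rangle}\,e^{\langle W,F(\mathbf b)\rangle}.$$
Hence $\mathbf a$ and $\mathbf b$ are independent and identically distributed given $W$. Let $\mathbf c$ be a third conditionally independent copy.

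Let $Z$ consist of the edge blocks of $W$. Given $(\mathbf a,\mathbf b,Z)$, the leaf noises $G_i$ are independent standard Gaussians. Therefore
$$\sum_iI(\mathbf c_o;G_i\mid\mathbf a,\mathbf b,Z)\le I\big(\mathbf c_o;(G_i)_i\mid\mathbf a,\mathbf b,Z\big)\le\ln q=SH.$$
Let $\eta_i$ be the total variation distance between $(\mathbf a,\mathbf b,Z,\mathbf c_o,G_i)$ and the same tuple with $G_i$ replaced by fresh noise. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_i\eta_i\le\sqrt{H/(2\Lambda^{k+1})}\le10^{-4}.\tag{5}$$

*Step 4: Exchanging the roots.* Fix $i=(\rho,v,l)$. Write $\phi_a=\phi_\rho(\mathbf a_v)$ and $\phi_b=\phi_\rho(\mathbf b_v)$, so that $W_i=\phi_a+\phi_b+G_i$. Let $G',G''$ be fresh standard Gaussians. Write $\approx$ for total variation distance at most $\eta_i$. Then
$$\begin{aligned}
(Z,\mathbf a_o,\mathbf b_o,\ \phi_a+G',\ \phi_b+G'')
&\overset d=(Z,\mathbf a_o,\mathbf b_o,\ W_i-\phi_b,\ \phi_b+G'')\\
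&\overset d=(Z,\mathbf c_o,\mathbf b_o,\ W_i-\phi_b,\ \phi_b+G'')\\
&\approx(Z,\mathbf c_o,\mathbf b_o,\ \phi_a+G',\ \phi_b+G'')\\
&\approx(Z,\mathbf c_o,\mathbf b_o,\ \phi_a+G',\ W_i-\phi_a).
\end{aligned}$$
The first line holds because $W_i-\phi_b=\phi_a+G_i$ and $G_i$ is independent of $(\mathbf a,\mathbf b,Z)$. The second holds because $\mathbf a$ and $\mathbf c$ have the same law given $(W,\mathbf b,G'')$. The third replaces $G_i$ by $G'$, and the fourth replaces $G''$ by $G_i$.

Given $(W,\mathbf a,G')$, the labelings $\mathbf b$ and $\mathbf c$ are independent and identically distributed. The law of the last tuple is thus unchanged when its second and third entries are exchanged. It follows that exchanging $\mathbf a_o$ and $\mathbf b_o$ in the first tuple changes its law by at most $4\eta_i$.

*Step 5: Conclusion.* For the given $\rho$ and $v$, the first tuple contains all the noisy observations (3). The information about a uniform sign is at most the total variation distance between the two conditional laws. Lemma 5, Step 1 and (5) therefore give
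$$I(\sigma;\Gamma,M\mid\rho,v)\le4\operatorname{avg}_i\eta_i\le4\cdot10^{-4}.$$
The sign $\sigma$ is independent of $(\rho,v)$. By Pinsker's inequality, any guess succeeds with probability at most $\frac12+\sqrt{2\cdot10^{-4}}<0.52$. Restoring the original randomizers adds at most $0.02$. ∎

**The embedding for Theorems 4 and 5.** By Hoeffding's inequality and greedy selection from the normalized cube, $\mathbb R^p$ contains at least $\frac12e^{pt^2/2}$ unit vectors whose pairwise inner products lie in $[-t,t]$.

Take $t=1/2$ and $p=\lfloor(d-2)/m\rfloor$. Place copies $\{u_j(v):v\in[q]\}$ of such a family in mutually orthogonal subspaces, for $0\le j\le k$. Let $u_{-1}$ and $u_m$ be two further orthonormal vectors, orthogonal to these subspaces.

Under (1), $\ln q\ge d/(9m)$. Hence $H\ge1$, $mH^{k/(k+1)}\ge D^{k/(k+1)}/9$ and $m/\sqrt q\le0.01$. By Theorem 3, every guessing rule satisfies
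$$\Pr[\text{the paths are disjoint and the guess is wrong}]\ge0.44.\tag{6}$$
For disjoint paths, $t_j=\langle u_j(a_j),u_j(b_j)\rangle$ lies in $[-\frac12,\frac12]$ for $0\le j\le k$.

**Proof of Theorem 4.** For $0\le j\le m$ put
$$x_j^a=\frac{u_{j-1}(a_{j-1})+u_j(a_j)}{\sqrt2},$$
where $u_{-1}$ and $u_m$ take no argument. Define $x_j^b$ likewise. Use the records $(x_j^a,0)$ and $(x_j^b,0)$ for $j\in[k]$, together with $(x_m^a,1)$ and $(x_m^b,-1)$. Suppose the paths are disjoint.

On unit vectors, $K(x,x')=\kappa(\langle x,x'\rangle)$ with $\kappa(t)=e^{t-1}$ or $\kappa(t)=t$. Let
$$\mathsf A_{ij}=K(x_i^a,x_j^a)-K(x_i^a,x_j^b).$$
This is half the Gram matrix of the vectors $\Phi(x_j^a)-\Phi(x_j^b)$, so it is positive semidefinite. It is tridiagonal, with $\mathsf A_{jj}\le2$ and
$$\mathsf A_{j,j+1}=\kappa(1/2)-\kappa(t_j/2)\ge\kappa(1/2)-\kappa(1/4)\ge1/8.$$

A reflection in each subspace exchanges the two paths, which has the same effect on the distribution as negating the labels. Hence $f^*(x_j^b)=-f^*(x_j^a)$. Let $r_j$ be the label of $x_j^a$ minus $f^*(x_j^a)$, and put $h=C/(2m)$. The optimality condition $f^*=C\,\mathbb E[(y-f^*(x))\Phi(x)]$ gives
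$$f^*(x_i^a)=h\sum_{j=1}^m\mathsf A_{ij}r_j\qquad(0\le i\le m).$$
Thus $(I+h\mathsf A')r=(0,\dots,0,1)^T$, where $\mathsf A'=(\mathsf A_{ij})_{i,j\in[m]}$. By Cramer's rule,
$$(-1)^kf^*(x_0^a)=(-1)^kh\mathsf A_{01}r_1=\frac{h^m\prod_{j=0}^k\mathsf A_{j,j+1}}{\det(I+h\mathsf A')}\ge e^{-C}\Big(\frac C{16m}\Big)^m=:\beta_k,$$
since $\det(I+h\mathsf A')\le e^{h\operatorname{tr}\mathsf A'}\le e^C$.

Let the server query $x=(u_{-1}+u_0(\Gamma_1))/\sqrt2$ and guess the sign of $(-1)^k\hat f(x)$. On disjoint paths, a wrong guess implies $|\hat f(x)-f^*(x)|\ge\beta_k$. By (6), some fixed $P$ and $x$ have expected error at least $\beta_k/3$. ∎

**Proof of Theorem 5.** Let $\lambda=1/(2\sqrt m)$, and use the records
$$z_j(v,v')=\Big(\frac{u_{j-1}(v)-u_j(v')}{\sqrt2},\,0\Big),\qquad z_\pm(v)=(u_k(v),\pm\lambda).$$
For disjoint paths, the vector
$$w=\lambda\sum_{j=0}^k\frac{u_j(a_j)-u_j(b_j)}{1-t_j}$$
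has $L(w)=0$ and $\|w\|^2\le4m\lambda^2=1$.

For any $\hat w$, put $h_j=\frac12\langle\hat w,u_j(a_j)-u_j(b_j)\rangle$. Pair the two records in each position and apply Cauchy–Schwarz twice:
$$L(\hat w)\ge\frac1{2m}\Big[\sum_{j=1}^k(h_{j-1}-h_j)^2+(h_k-\lambda)^2\Big]\ge\frac{(h_0-\lambda)^2}{2m^2}.$$
Let the server guess the sign of $\langle\hat w,u_0(\Gamma_1)-u_0(\Gamma_2)\rangle$. A wrong guess implies $h_0\le0$, and so $L(\hat w)\ge1/(8m^3)$. By (6), some fixed pair of disjoint paths has $\mathbb EL(\hat w)\ge0.44/(8m^3)\ge1/(20m^3)$. ∎

**Proof of Theorem 6.** Fix a unit vector $u_*$. Choose unit vectors $u(v)\perp u_*$, for $v\in[q]$, with pairwise inner products in $[-0.1,0.1]$ and $\ln q\ge d/300$. Let $\lambda=1/\sqrt{10}$ and $z_\pm(v)=((u_*+u(v))/\sqrt2,\pm\lambda)$.

Apply Lemma 5 for each seed. Let $F(v)$ concatenate $\Psi_\rho(z_\pm(v))$ over all seeds and both signs. With $N=400n\epsilon^2$, we have $\|F(v)\|^2\le2SN$.

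We choose a law under which $F$ concentrates, by an entropy-penalized maximization in the spirit of [21]. Put $\eta=\ln q/(40SN)$. Let $\pi$ maximize $\eta\|\mathbb E_\pi F\|^2+\mathrm{Ent}(\pi)$ over laws on $[q]$, where $\mathrm{Ent}$ is Shannon entropy. Comparison with the uniform law gives $\mathrm{Ent}(\pi)\ge0.95\ln q$. Since $\mathrm{Ent}(\pi)\le\ln2+(1-\max_v\pi(v))\ln q$, we get $\max_v\pi(v)\le0.06$.

The maximizer has full support and satisfies $\pi(v)\propto e^{2\eta\langle\mathbb E_\pi F,F(v)\rangle}$. Its optimality therefore reads $\eta\|\mathbb E_\nu F-\mathbb E_\pi F\|^2\le\mathrm{KL}(\nu\|\pi)$ for every $\nu$. By the Gibbs variational formula,
$$\ln\mathbb E_\pi e^{\langle h,F-\mathbb E_\pi F\rangle}\le\|h\|^2/(4\eta)\qquad\text{for all }h.\tag{7}$$

Draw a uniform sign $\sigma$ and an independent $v_*\sim\pi$. Let $P$ give probability $1/2$ to $z_{-\sigma}(v_*)$. With the remaining probability, it outputs $z_\sigma(v)$ for a fresh $v\sim\pi$.

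Then $\mathbb E_P\Psi_\rho$ is a vector independent of $(\sigma,v_*)$ plus
$$\chi(v_*)=\tfrac12\big(\Psi_\rho(z_{-\sigma}(v_*))-\mathbb E_{v\sim\pi}\Psi_\rho(z_{-\sigma}(v))\big),\qquad\|\chi(v_*)\|^2\le N.$$
Fix $\rho$ and $\sigma$. The KL divergence of the Gaussian observation from the one without $\chi$ is at most the logarithm of the second moment of their likelihood ratio. By (7), this is
$$\ln\mathbb E_{v,v'\sim\pi}e^{\langle\chi(v),\chi(v')\rangle}\le\frac N{16\eta}=\frac{2.5\,SN^2}{\ln q}\le0.02.$$
Hence $I(\sigma;\rho,M)\le0.02$. By Pinsker's inequality, $\mathbb E\operatorname{Var}(\sigma\mid\rho,M)\ge0.96$.

We may clip $\hat f$ to $[-\lambda,\lambda]$. On the fresh half of $P$, the test point is independent of $(\sigma,\rho,M)$, so the expected loss there is at least $0.96\lambda^2$. Restoring the original randomizers leaves at least $0.96\lambda^2-0.02\cdot4\lambda^2=0.88\lambda^2$.

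The unit vector $w=\sqrt2\,\sigma\lambda(u_*-2u(v_*))$ has zero loss on $z_{-\sigma}(v_*)$. On the fresh half its loss is $4\lambda^2\mathbb E\langle u(v),u(v_*)\rangle^2\le0.28\lambda^2$. The average excess risk is thus at least $\frac12(0.88-0.28)\lambda^2=0.03$. ∎

**Proof of Corollary 1.** For the first part, apply Theorem 2 with the least $r$ such that $r^{-3}<\alpha$, and Theorem 5 with the largest $k$ such that $1/(20(k+1)^3)>\alpha$. Both integers are $\Theta(\alpha^{-1/3})$.

For the second part, the bounds of Theorems 1 and 4 are both $\exp(-k\ln k+O_C(k))$. They cross $\alpha$ at $k=(1+o(1))\ln(1/\alpha)/\ln\ln(1/\alpha)$.

For the third part, the interval
$$\frac{C^{k+2}}{(k+1)!}<\alpha<\frac{e^{-C}}3\Big(\frac C{16(k+1)}\Big)^{k+1}$$
is nonempty for small $C$. On it, Theorem 1 with $k+1$ and Theorem 4 with $k$ give matching bounds. ∎
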